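# Near-Optimal Regret for Collaborative Adversarial Bandits with Polylogarithmic Memory per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed for robust collaborative online learning. In this problem, $N$ agents make $T$ plays in total among $K$ arms. Each agent has its own loss sequence, fixed in advance, and any number of agents may be dishonest. Every set of honest agents must do nearly as well as its best common arm. With full information, Christiano (2016) obtained regret $\widetilde O(\sqrt{NT})$ by storing $NK$ weights, and asked whether storage of order $N+K$ suffices. We show that it does, up to logarithmic factors, and we determine the trade-off between memory and regret. With $S\le N/10$ bits in total, the regret is linear. Once $S$ exceeds $N$ by a polylogarithmic factor, the minimax regret is $\widetilde\Theta\big(\sqrt{(N+NK/S)T}\big)$ with full information and $\widetilde\Theta\big(\sqrt{(N+K)T}\big)$ with bandit feedback, whenever these rates are below $T$. The optimal bandit rate therefore needs only polylogarithmic memory per agent. For a single agent, this improves the $\widetilde O(KT^{2/3})$ bound of Braverman et al. (2026) for polylogarithmic memory to the optimal $\widetilde O(\sqrt{KT})$.

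## 1 Introduction

Collaborative online learning (Awerbuch and Kleinberg, 2005; Christiano, 2016) asks how agents who face the same options can benefit from each other's experience without trusting each other. A recommendation platform is the standard example. Its users have different tastes, the quality of its items changes over time, and some accounts exist only to manipulate the system. The goal is to protect every *coalition* of honest agents at once: if one arm is good for some unknown group, that group should do about as well as if it had always played that arm.

With full information and unlimited storage, Christiano (2016) bounds the regret of every coalition by $O(\sqrt{(N+\log K)T})$. His algorithm keeps a weight for every pair of an agent and an arm, which is impractical when both are numerous. He lists as an open question whether $O(N+K)$ storage is enough.

For a single agent the role of memory is understood. With $S$ bits, the optimal full-information regret is $\widetilde\Theta(\sqrt{KT/S})$ for $\mathrm{polylog}(KT)\le S\le K$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). Running this algorithm separately at each agent, however, still takes about $NK$ bits in total to reach regret $\widetilde O(\sqrt{NT})$. Under bandit feedback there is a gap even for one agent: to our knowledge, the best worst-case regret with polylogarithmic memory is $\widetilde O(KT^{2/3})$ (Braverman et al., 2026). We therefore ask:

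> *How much memory do agents need in order to collaborate optimally?*

**Contributions and technical challenges.** We answer this question for oblivious losses, up to logarithmic factors. The table gives the minimax regret, with every rate truncated at $T$.

| Total memory $S$ (bits) | Full information | Bandit feedback |
|---|---|---|
| $S\le N/10$ | $\Theta(T)$ | $\Theta(T)$ |
| $S\ge N\,\mathrm{polylog}(NKT)$ | $\widetilde\Theta\big(\sqrt{(N+NK/S)T}\big)$ | $\widetilde\Theta\big(\sqrt{(N+K)T}\big)$ |

Taking $S=\widetilde O(N+K)$ answers Christiano's question.

The first obstacle is that averaging over agents does not reveal useful arms. An arm that helps half of the agents and hurts the other half looks ordinary on average. Some agent must follow it over time, and each agent can follow only a few arms at once. We let each agent put randomly nominated arms on trial and retain those that outperform its play. A random fraction of these arms is *hired*, that is, added to the set from which the agent plays. We show that hiring improves the play quickly enough to keep the number of retained arms polylogarithmic.

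The second obstacle is circular dependence. Reports about an arm change what the agents play, which changes the quantity that the reports were meant to measure. We avoid this by withholding each report until the end of a block, using all dyadic block lengths in parallel. If a coalition keeps accumulating regret against an arm, the number of reports naming that arm then grows exponentially. Such growth cannot last long, and this bounds the regret.

### 1.1 Related works

**Collaboration without trust.** Awerbuch and Kleinberg (2005) study adversarial bandits in which the members of an honest coalition share the same expected losses. Christiano (2016) needs no such assumption in the full-information setting, and we adopt his notion of regret. Our rule of nominating either a random arm or a random agent's recommendation comes from Awerbuch et al. (2005), who use it to find good objects of fixed quality.

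**Few good arms shared by many tasks.** Azizi et al. (2022) study bandit tasks that arrive one after another and share a small set of optimal arms. Lee et al. (2023) and Lu and Zhang (2026) study stochastic bandits whose contexts fall into a few hidden groups. Memory is not the subject of these works.

**Online learning with little memory.** Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023) maintain a small pool of sampled experts and evict those that the rest of the pool outperforms. We take two ideas from the last of these papers. One is to compare an arm with the best piecewise choice among other arms. The other is to keep some sampled arms passive, so that they do not affect the benchmark. For bandits, Xu and Zhao (2020) obtain sublinear regret with $o(K)$ words of memory. Braverman et al. (2026) do so with polylogarithmic memory, and reach the optimal rate when the losses of the best arm come in random order.

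**Other techniques.** Our local learner combines specialists (Freund et al., 1997), weight sharing (Herbster and Warmuth, 1998), and implicit exploration (Neu, 2015). Starting trials on dyadic intervals follows Daniely et al. (2015). Qiu et al. (2026) separate learning from communication in distributed bandits by buffering observations until a block ends. We use this device to obtain independence, with the binary release schedule of Dwork et al. (2010).

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and $[z]_+=\max\{z,0\}$. Intervals are sets of consecutive integers. Let $h=\lceil\log_2T\rceil+1$. A *dyadic* interval has the form $[(c-1)2^j+1,\,c2^j]$ with $c\ge1$ and $0\le j<h$. Every subinterval of $[T]$ is a disjoint union of at most $2h$ dyadic intervals. We assume $K,T\ge2$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $NKT$.

**Protocol.** Before play, an adversary fixes:

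- a set $H\subseteq[N]$ of honest agents;
- a schedule $V_1,\dots,V_T\subseteq[N]$ with $\sum_t|V_t|\le T$;
- losses $\ell_t(i,k)\in[0,1]$.

In round $t$, the agents in $V_t$ simultaneously choose arms $A_t(i)$. Under bandit feedback, agent $i$ observes $\ell_t(i,A_t(i))$. Under full information, it observes $\ell_t(i,\cdot)$. The case $|V_t|=1$ is the schedule of Christiano (2016). Synchronous play corresponds to $V_t=[N]$ for $T/N$ rounds and $V_t=\emptyset$ afterwards.

**Regret.** Let $\mathrm{Reg}(i,k)=\sum_{t:\,i\in V_t}\big(\ell_t(i,A_t(i))-\ell_t(i,k)\big)$. The coalition regret is

$$
\mathrm{Reg}_T=\max_{G\subseteq H}\,\max_{k\in[K]}\sum_{i\in G}\mathrm{Reg}(i,k)=\max_{k\in[K]}\sum_{i\in H}[\mathrm{Reg}(i,k)]_+ .
$$

No relation between the losses of different agents is assumed.

**Communication and memory.** Each agent owns a public table of fixed size whose cells hold arm names. It may rewrite its table at the end of any round, and anyone may read the table privately. Dishonest agents may collude and fill their tables adaptively, knowing the schedule, all losses, and all past tables. They do not see the private states, coins or actions of honest agents.

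Memory is the number of bits, public and private, kept from one round to the next. Past random bits are not available for free. A central server can simulate all agents within the same total memory. In that case a user who misreports losses affects only its own simulated agent, and counts as dishonest.

**Local time.** Let $n_i$ be the number of rounds in which agent $i$ is scheduled. When $i$ is fixed, we number these rounds $u=1,\dots,n_i$ and call them *steps*. We then write $\ell_u(k)$ for the losses, and $\ell(k,J)=\sum_{u\in J}\ell_u(k)$.

## 3 Collaborative $K$-armed Bandits: Trials, Hiring and Delayed Reports

The algorithm takes a confidence level $\delta\in(0,1)$, a rate $\lambda$ with $1/\lambda\in[T]$, and an integer $m\in[K]$. In this section $m=1$; larger values are used in Section 4. For a sufficiently large absolute constant $C$, set

$$
L=\Big\lceil C\ln\frac{NKT}{\delta}\Big\rceil,\qquad P=mL^4,\qquad x_s=\frac{2^sL^9}{\lambda},\qquad D_s=\frac{Lx_s}{\lambda},\qquad \gamma=\frac{L^2}{x_0}. \tag{1}
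$$

In particular, $L\ge100h$ and $\ln(TP)\le L$.

Each table has rows $j=0,\dots,h-1$ of $P$ cells each, initially filled with arm $1$. Let $c_t(k)$ be the number of cells, over all tables, that contain $k$ at the start of round $t$. Agents nominate arms from the distribution

$$
W_t(k)=\frac1{2K}+\frac{c_t(k)}{2NhP}. \tag{2}
$$

To sample from $W_t$, an agent draws either a uniform arm or a uniform cell.

An agent's private state is its step counter and a collection of *records*. Each record follows one arm through *stages* $s=0,\dots,h-1$. Its *score* estimates the advantage of that arm over the agent's play during the current stage. A record starts *on trial*, and at creation it receives one of $2h$ types:

- **Type $\mathsf{hire}_s$, for $0\le s<h$.** If the record reaches stage $s$, it is hired and joins the pool from which the agent plays.
- **Type $\mathsf{post}_j$, for $0\le j<h$.** The record is never hired. If it survives until the end of the current dyadic block of $2^j$ rounds, its arm is published.

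---

**Algorithm 1: protocol of an honest agent**

*In step $u$, taking place in round $t$:*

1. **Nominate.** For each dyadic interval $J$ of steps that starts at $u$, create $\mathrm{Poisson}(2hm)$ records. Independently, each gets an arm drawn from $W_t$ and a uniform type. It begins stage $0$ with deadline $\min\{|J|,D_0\}$.
2. **Hire.** Each record that begins a stage $s$ in this step has its score reset to $0$. It is hired, with weight $1$, if its type is $\mathsf{hire}_s$. If more than $P$ records are now held, *halt*: discard them and play arm $1$ from now on.
3. **Play** and update the scores with Algorithm 2.
4. **Review** each record, where $s$ is its stage.
   - If it is on trial and its score is at least $x_s$, *promote* it. It begins stage $s+1$ in the next step, with deadline $D_{s+1}$. (If $s=h-1$, delete it instead.)
   - Otherwise, delete it if its stage has lasted as many steps as its deadline, or if it is on trial with score at most $-Lx_s$, or if it is hired with score at most $-7Lx_s$.

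*At the end of every round $t$, whether scheduled or not:*

5. **Post.** For each $j<h$ such that $2^j$ divides $t$, overwrite row $j$ with the arms of the held records of type $\mathsf{post}_j$, sorted and padded with arm $1$. Delete these records.

---

**Algorithm 2: one step under bandit feedback**

1. Let $q_u$ be the distribution on hired records proportional to their weights $w_\omega$. If there is no hired record, playing from $q_u$ means playing arm $1$.
2. For each record $\omega$ that is in the $d$-th step of stage $s$, let $p_\omega=L^3(d+x_s)/x_s^2$.
3. Do exactly one of the following, and observe the loss $y$.
   - With probability $1/2$, *learn*: draw $\Omega\sim q_u$ and play its arm.
   - With probability $p_\omega$ for each $\omega$, *probe* $\omega$: play its arm.
   - Otherwise, *idle*: play from $q_u$.
4. Add $2y\,\mathbb 1\{\text{learn}\}-y\,\mathbb 1\{\text{probe }\omega\}/p_\omega$ to the score of each $\omega$, and round the result to a multiple of $1/T$.
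5. For each hired $\omega$, set $w_\omega\leftarrow\min\{2^{4L},\lceil e^{-\gamma^2P}f_\omega w_\omega\rceil\}$. Here $f_\omega=1$ unless the agent learned, in which case
$$f_\omega=(1+\gamma y)\Big(1-\frac{\gamma y\,\mathbb 1\{\Omega=\omega\}}{q_u(\omega)+\gamma}\Big).$$

---

Since $d\le D_s$ and $x_s\le D_s$, we have $p_\omega\le2L^{-5}$. With $m=1$ the probing probabilities thus sum to at most $2/L\le1/4$, and line 3 is well defined.

**Theorem 1.** *Suppose the honest agents run Algorithms 1 and 2 with $m=1$. Each of them stores $O(L^6)$ bits. With probability at least $1-\delta$, every arm $k$ satisfies*

$$
\sum_{i\in H}\big[\mathrm{Reg}(i,k)-3\lambda n_i\big]_+\le\frac{L^{16}(N+K)}{\lambda}. \tag{3}
$$

*In particular, the choice $1/\lambda=\lceil L^{-8}\sqrt{T/(N+K)}\,\rceil$ gives $\mathrm{Reg}_T\le5L^8\sqrt{(N+K)T}$.*

The two parts of this rate are the cost $\sqrt{KT}$ of searching the arms once and the cost $\sqrt{NT}$ of letting every agent decide whether an arm suits it. Section 5 shows that neither can be avoided, even with unlimited memory.

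Inequality (3) also covers a population divided into $r$ unknown groups, each compared with its own best arm. Summing over those arms and retuning $\lambda$ gives total regret $\widetilde O(\sqrt{r(N+K)T})$ with the same memory. We have not optimized the powers of $L$.

**Proof sketch of Theorem 1.** Fix an honest agent, and let $\bar\ell_u$ be the expected loss of playing from $q_u$. For an interval $J$ of steps, define

$$
r_u(k)=\bar\ell_u-\ell_u(k),\qquad \bar\ell(J)=\sum_{u\in J}\bar\ell_u,\qquad R_k(J)=\sum_{u\in J}r_u(k).
$$

We write $R_{i,k}$ when the agent must be named. *With high probability* (w.h.p.) means with failure probability at most $(NKT)^ce^{-L/2}$, for an absolute constant $c$ that does not depend on $C$. The proof has three ingredients. The first collects the properties of Algorithm 2.

**Lemma 2.** *W.h.p., the following hold for every honest agent until it halts.*

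- *(a) If a record with arm $k$ has spent the steps $J$ in stage $s$, its score differs from $R_k(J)$ by at most $x_s/2$.*
- *(b) For every $s$, if a hired record with arm $k$ is held throughout an interval $J$ with $|J|\le2D_s$, then $R_k(J)\le x_s/12$.*
- *(c) If agent $i$ never halts, then $\mathrm{Reg}(i,k)\le R_{i,k}([1,n_i])+2\lambda n_i+L/\lambda$ for all $k$.*

The second ingredient shows that the records fit in memory.

**Lemma 3.** *W.h.p., no honest agent halts.*

A promoted record has outperformed the play by about $x_s$. It could just as well have been hired, in which case the play would have captured that gain. Many promotions therefore push the play far ahead of the older records, which are then deleted.

The third ingredient turns this into a regret bound.

**Lemma 4.** *W.h.p., every arm $k$ satisfies*
$$\sum_{i\in H}\big[R_{i,k}([1,n_i])-\lambda n_i\big]_+\le\frac{L^{16}(N+K/m)}{5\lambda}.$$

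Each lasting increase of order $hx_0$ in an agent's regret, net of $\lambda$ per step, creates a chance to start a record for $k$ that survives every review. By (2), such records appear at a rate that grows with the number already published. Their number is therefore exponential in the coalition's regret. The full proofs are in Appendix B.

## 4 Collaborative Prediction with Expert Advice

With full information, following an arm costs memory but no regret, so agents can use any $m$. We keep Algorithm 1 and replace Algorithm 2 by the following step:

1. Play from $q_u$.
2. Add $r_u(k)$ to the score of each record with arm $k$, rounding as before.
3. Update the weight of each hired record with arm $k$ by $w_\omega\leftarrow\lceil(1+\gamma r_u(k))w_\omega\rceil$.

**Theorem 5.** *Let $m\in[K]$ and $1/\lambda=\lceil L^{-8}\sqrt{T/(N+K/m)}\,\rceil$. Under full information, each honest agent stores $O(mL^6)$ bits, and with probability at least $1-\delta$,*

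$$\mathrm{Reg}_T\le5L^8\sqrt{(N+K/m)T}.$$

*Consequently, there is an absolute constant $C'$ such that total memory $S\ge C'NL^6$ suffices for regret $O\big(L^{11}\sqrt{(N+NK/S)T}\big)$.*

The choice $m=\lceil K/N\rceil$ gives regret $\widetilde O(\sqrt{NT})$ with $\widetilde O(N+K)$ bits, which is the storage Christiano (2016) asked for. For $S\le K$, separate copies of the algorithm of Peng and Rubinstein (2023) with $S/N$ bits each guarantee $\widetilde O(N\sqrt{KT/S})$. Theorem 5 improves on this by a factor of $\sqrt N$. The proof is in Appendix C.

## 5 Lower Bound

Our lower bounds hold even if all agents are honest and a central learner controls them, with $S\ge1$ bits of memory and free access to a random string.

**Theorem 6.** *Let $T\ge N$. For every such learner, each of the following holds for some schedule and loss sequence.*

- *(a) If $S\le N/10$, then $\mathbb E[\mathrm{Reg}_T]\ge T/16$ under either kind of feedback.*
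- *(b) Under full information, $\mathbb E[\mathrm{Reg}_T]\ge\frac1{64}\min\big\{T,\sqrt{(N+NK/S)T}\big\}$.*
- *(c) Under bandit feedback, $\mathbb E[\mathrm{Reg}_T]=\Omega\big(\min\{T,\sqrt{(N+K)T}\}\big)$ for every $S$.*

Part (b) adapts the argument of Shamir (2014), and part (c) uses Auer et al. (2002). The proof is in Appendix D. Together with Theorems 1 and 5 for $\delta=1/T$, this establishes the table in Section 1.

The instance in (b) uses synchronous play. Our upper bounds hold for all schedules, but we do not claim that the term $NK/S$ is necessary when only one agent plays in each round.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *COLT*, 2005.
- B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. *SODA*, 2005.
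- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- V. Braverman, S. Garg, C. Wang, D. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. *SODA*, 2026.
- P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
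- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- V. Srinivas, D. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- X. Xu and Q. Zhao. Memory-constrained no-regret learning in adversarial bandits. arXiv:2002.11804, 2020.

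## Appendix A. Auxiliary Results

**Lemma 7** (Freedman, 1975). *Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $V$. Then their sum has absolute value at least $z$ with probability at most $2\exp\big(-z^2/(2V+2bz/3)\big)$.*

**Lemma 8.** *Let $\xi_1,\xi_2,\dots\in\{0,1\}$ be adapted, each equal to $1$ with conditional probability at least $1/L$. Let $\chi_1,\chi_2,\dots\in\{0,1\}$ be predictable. With probability at least $1-e^{-L}$, for all $n$,*
$$\sum_{a\le n}\chi_a\xi_a>\frac1{2L}\sum_{a\le n}\chi_a-L.$$

*Proof.* The conditional mean of $e^{-\xi_a}$ is at most $1-(1-1/e)/L\le e^{-1/(2L)}$. Hence $\exp\sum_{a\le n}\chi_a(\frac1{2L}-\xi_a)$ is a nonnegative supermartingale. By Ville's inequality, it reaches $e^L$ with probability at most $e^{-L}$. ∎

We also use two tail bounds for $Y\sim\mathrm{Poisson}(\mu)$, obtained from Markov's inequality applied to $e^{-Y}$ and $e^{Y}$:

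$$
\Pr(Y\le\mu/2-L)\le e^{-L},\qquad \Pr(Y\ge2\mu+L)\le e^{-L}. \tag{4}
$$

## Appendix B. Omitted Proof Details for Collaborative $K$-armed Bandits

### B.1 Omitted proof details for Lemma 2

A record held in a given step is specified by its agent, that step, and an index in $[P]$. All union bounds in this subsection therefore range over $O(NPT^2)$ events. Martingales are stopped when the relevant stage ends or the agent halts.

**Part (a).** Write $x=x_s$. Before rounding, the increment of the score has conditional mean $r_u(k)$. It deviates from this mean by at most $2/p_\omega\le2x/L^3$. Its conditional second moment is at most $2+1/p_\omega\le2/p_\omega$. Over a stage, the variances sum to at most

$$\sum_{d=1}^T\frac{2x^2}{L^3(d+x)}\le\frac{x^2}{L^2}.$$

By Lemma 7, the error exceeds $x/4$ with probability at most $2e^{-L^2/48}\le e^{-L}$. Rounding adds at most $1\le x/4$.

**Part (b).** Summing over the hired records in step $u$, let

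$$\Phi_u=\sum_\omega w_\omega,\qquad \Phi_u^+=e^{-\gamma^2P}\sum_\omega f_\omega w_\omega.$$

Both are $0$ after a halt. In a learning step with at least one hired record,

$$
\sum_\omega f_\omega w_\omega=\Phi_u(1+\gamma y)\Big(1-\frac{\gamma y\,q_u(\Omega)}{q_u(\Omega)+\gamma}\Big)\le\Phi_u\Big(1+\frac{\gamma^2}{q_u(\Omega)+\gamma}\Big).
$$

The right side has conditional mean at most $\Phi_u(1+\gamma^2P)$, so $\mathbb E\Phi_u^+\le\mathbb E\Phi_u$. Rounding and hiring add at most $1$ per record, so $\Phi_{u+1}\le\Phi_u^++P$. Thus $\mathbb E\Phi_u^+\le TP$. By Markov's inequality, w.h.p. $\Phi_u^+\le e^{2L}$ for all $u$, and then the cap on the weights never binds.

Weights are always at least $1$. A hired record held throughout $J$ therefore satisfies

$$
\sum_{u\in J}\ln f_\omega\le2L+\gamma^2P|J|. \tag{5}
$$

Next, we have $1/(1+\gamma y)\le\min\{1,\,1-\gamma y+\gamma^2\}$ and $\big(1-\gamma y/(q+\gamma)\big)^{-1}\le1+\gamma y/q$. In a learning step these give

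$$
\frac1{f_\omega}\le1-\gamma y+\gamma^2+\frac{\gamma y\,\mathbb 1\{\Omega=\omega\}}{q_u(\omega)}.
$$

The agent learns with probability $1/2$, so the conditional mean of $1/f_\omega$ is at most $\exp(-\gamma r_u(k)/2+\gamma^2/2)$. Markov's inequality for the resulting supermartingale shows that w.h.p.

$$\frac\gamma2R_k(J)\le L+\frac{\gamma^2}2|J|+\sum_{u\in J}\ln f_\omega .$$

Combining this with (5) and (1), for $|J|\le2D_s$ we obtain

$$R_k(J)\le\frac{6L}\gamma+3\gamma P|J|\le\frac{6x_0}L+\frac{6x_s}{L^2}\le\frac{x_s}{12}.$$

**Part (c).** The conditional expected loss in step $u$ is $\bar\ell_u-\sum_\omega p_\omega r_u(k_\omega)$, where $k_\omega$ is the arm of $\omega$. Consider one stage of one record, with arm $k$, scale $x=x_s$, and steps $[a,b]$, and let $d=b-a+1$.

By (a), (b) and the review rule, $R_k([a,v])\in[-7Lx-x,\,2x]$ for all $v\le b$. Hence $-R_k([v,b])\le\min\{d,8Lx\}$ for all $v\in[a,b]$. The probing probability increases during the stage, so summation by parts gives

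$$
-\sum_{u=a}^bp_\omega r_u(k)\le\frac{L^3(d+x)}{x^2}\min\{d,8Lx\}\le\frac{9L^4d}{x_0}.
$$

The lengths of all stages sum to at most $Pn_i$. The total cost of probing is thus at most $9L^8n_i/x_0\le\lambda n_i$. By the Azuma–Hoeffding inequality, w.h.p. the realized loss exceeds the sum of its conditional means by at most $\sqrt{Ln_i}\le\lambda n_i+L/\lambda$. ∎

### B.2 Omitted proof details for Lemma 3

The algorithm uses a record's type only through yes-or-no questions. It asks whether the type is $\mathsf{hire}_s$ when the record begins stage $s$, and whether it is $\mathsf{post}_j$ when row $j$ is rewritten.

We reveal the run without the types, answering these questions one at a time and breaking ties by order of creation. Given everything revealed, a record that has only answered "no" has a type uniform over the values not yet excluded. Each record that begins a stage is therefore hired with conditional probability at least $1/(2h)\ge1/L$.

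Below we describe two families of *marking rules*. A rule decides whether to mark a record just before the record is asked about $\mathsf{hire}_s$. It may consult all of the agent's losses, including future ones, because these are fixed in advance. There are polynomially many rules in total. So w.h.p. Lemma 8 holds for all of them, with $\chi$ indicating marks and $\xi$ indicating hires. We work on this event and on that of Lemma 2.

Fix an honest agent and a step $u$ before which it has not halted. Let $M_s(u)$ be the number of stage-$s$ records at the check in line 2 of Algorithm 1. We claim that

$$
M_{s+1}(u)\le\max_{v\le u}M_s(v)+130L^2. \tag{6}
$$

Order the stage-$(s+1)$ records held in step $u$ by the order in which they began this stage. We may assume that there are more than $2L^2$ of them.

**Finding a hired record among the first $2L^2$.** Suppose that the first $2L^2$ are all on trial, and write $x'=x_{s+1}$. If one of them has arm $k$ and began the stage in step $a$, then the review rule and Lemma 2(a) give

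$$|R_k(J)|\le(L+2)x'\le2Lx'\qquad\text{for every interval }J\subseteq[a,u-1]. \tag{7}$$

Let $k_0$ and $a_0$ be the arm and starting step of the first one. Consider the rule with parameters $(s,k_0,a_0,u)$. It marks a record with arm $k$ that begins stage $s+1$ in a step $a\in[a_0,u]$ whenever

$$\ell(k,[a,v])-\ell(k_0,[a,v])\le4Lx'\qquad\text{for all }a\le v<u.$$

By (7), all of our $2L^2$ records are marked. By Lemma 8, some marked record that comes no later than the last of them was hired.

Applying (7) to $k_0$, we see that the arm $k$ of this hired record satisfies $R_k([a,v])\ge-6Lx'$ for all $a\le v<u$. Its score therefore stays above $-7Lx'$. Its deadline has not expired either, because $a\ge a_0$. So it is still held in step $u$ and is among the first $2L^2$, a contradiction.

Hence one of the first $2L^2$ records is hired. Let $k^\circ$ be its arm, let $a^\circ$ be the step in which it began stage $s+1$, and put $I=[a^\circ,u-1]$.

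Every record after it in the order was promoted at the end of a step in $[a^\circ-1,u-1]$. At most $M_s(a^\circ-1)$ of these began stage $s$ before step $a^\circ$. To prove (6), it remains to show that at most $124L^2$ records both begin stage $s$ and are promoted from it within $I$. We may assume $I\neq\emptyset$.

**Approximating the play.** Write $x=x_s$ and $\beta=x/12$. For $v\in[a^\circ-1,u-1]$, let $g(v)=-R_{k^\circ}([a^\circ,v])$. The hired record is still held, so $g\le(7L+\frac12)x'\le15Lx$. Also $|I|\le2D_s$, so Lemma 2(b) gives $g(v')\ge g(v)-\beta$ whenever $v'\ge v$. Define

$$\phi(v)=Lx\Big\lfloor\frac{\max_{v'\le v}g(v')}{Lx}\Big\rfloor .$$

Then $-\beta\le g-\phi\le Lx$. The function $\phi$ is nondecreasing with values in $\{0,Lx,\dots,15Lx\}$, so there are at most $(T+2)^{15}$ possibilities for it. For $[a,v]\subseteq I$, set

$$
\widetilde R_k([a,v])=\ell(k^\circ,[a,v])-\ell(k,[a,v])-\phi(v)+\phi(a-1).
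$$

This quantity depends only on the losses and on $(k^\circ,\phi)$, and

$$|\widetilde R_k([a,v])-R_k([a,v])|\le Lx+\beta. \tag{8}$$

Call a record a *candidate* if it begins stage $s$ in some step $a\in I$. If its arm is $k$, define its *span* as the longest interval $[a,b]\subseteq I$ whose length is at most the record's deadline and such that $\widetilde R_k([a,v])\ge-3Lx$ for all $a\le v<b$. Lemma 2(a) and (8) yield two facts.

- **(F1)** A hired candidate is held throughout its span. Indeed, before the span ends its score is at least $-4Lx-\beta-x/2>-7Lx$.
- **(F2)** If a candidate is promoted at the end of step $b'\in I$, then $[a,b']$ lies in its span and $R_k([a,b'])\ge x/2$. Indeed, for $v<b'$ its score exceeded $-Lx$, so $\widetilde R_k([a,v])\ge-2Lx-\beta-x/2\ge-3Lx$.

**Counting promotions.** For a set $\mathcal S$ of candidates and an interval $J\subseteq I$, let

$$F_{\mathcal S}(J)=\min\sum_{l}\big(\ell(k_l,J_l)+\beta\big).$$

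The minimum is over partitions of $J$ into intervals $J_l$, where each $k_l$ is either $k^\circ$ or the arm of a member of $\mathcal S$ whose span contains $J_l$. Enlarging $\mathcal S$ cannot increase $F_{\mathcal S}$. If all members of $\mathcal S$ were hired, then (F1) and Lemma 2(b) give

$$F_{\mathcal S}(J)\ge\bar\ell(J). \tag{9}$$

Consider the rule with parameters $(s,k^\circ,I,\phi)$. It marks a candidate with arm $k$ if some interval $J$ in its span satisfies

$$\ell(k,J)\le F_{\mathcal S}(J)-x/2,$$

where $\mathcal S$ is the set of candidates hired at stage $s$ before it. By (F2) and (9), every candidate promoted within $I$ is marked.

Each time a marked candidate is hired, $F_{\mathcal S}(I)$ decreases by at least $x/4$. To see this, take an optimal partition of $I$ and cut it at both ends of $J$, which costs at most $2\beta$. The pieces inside $J$ cost at least $F_{\mathcal S}(J)$. Replace them by a single piece of cost $\ell(k,J)+\beta$. The net saving is at least $x/2-3\beta=x/4$.

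Initially $F_\emptyset(I)=\ell(k^\circ,I)+\beta\le\bar\ell(I)+15Lx+\beta$. By (9), the value never falls below $\bar\ell(I)$. So at most $61L$ marked candidates are hired. By Lemma 8, fewer than $2L(61L+L)=124L^2$ candidates are marked. This proves (6).

**Summing over stages.** The stage-$0$ records held in step $u$ were created for the $h$ dyadic intervals that contain $u$. Their number is dominated by a Poisson variable with mean $2h^2m$. By (4), w.h.p. $M_0(u)\le mL^3$ for all honest agents and all steps. Induction on $s$ in (6) now gives

$$\sum_sM_s(u)\le h\,(mL^3+130L^2h)<mL^4=P,$$

since $h\le L/100$. Hence there is no first step in which the agent halts. ∎

### B.3 Omitted proof details for Lemma 4

Fix an arm $k$ and let $\Gamma=5hx_0$. For an honest agent $i$, let $X_i(v)=R_{i,k}([1,v])-\lambda v$. Call a dyadic interval $J=[a,b]$ of its steps *good up to step $v$* if:

- **(G1)** $X_i(v')\ge X_i(a-1)-\Gamma$ for all $a\le v'\le v$;
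- **(G2)** either $b>v$ or $R_{i,k}(J)\ge2x_0$.

An interval that is good up to $v$ is also good up to any earlier step. Except in the coupling below, we work on the events of Lemmas 2 and 3.

**Records started on good intervals survive.** Suppose $J$ is good up to $v$. Consider a record with arm $k$ and a $\mathsf{post}$ type, created for $J$. We show that no review up to step $v$ deletes it.

By Lemma 2(a), $R_{i,k}$ is at most $2x_{s'}$ over each completed stage $s'$. If stage $s$ begins in step $a_s$, it follows that $X_i(a_s-1)\le X_i(a-1)+2x_s$. By (G1), after $d$ steps of stage $s$, as long as step $v$ has not been passed,

$$R_{i,k}([a_s,a_s+d-1])\ge\lambda d-\Gamma-2x_s\ge\lambda d-Lx_s/2 .$$

So the score stays above $-Lx_s$. At $d=D_s$ the right side equals $Lx_s/2$, so the record is promoted by then. In stage $0$, condition (G2) also forces a promotion by the end of $J$. Finally, the record is never promoted from stage $h-1$, because $T+x_{h-1}/2<x_{h-1}$.

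**Regret creates good intervals.** The increments of $X_i$ are at most $1$. For each integer $l$ with $0\le l<\lfloor X_i(n_i)/\Gamma\rfloor$, define:

- $v_l$, the last $v\in[0,n_i]$ with $X_i(v)\le l\Gamma$;
- $v_l'$, the first $v>v_l$ with $X_i(v)>(l+1)\Gamma-1$.

Then $X_i\le(l+1)\Gamma$ on $[v_l,v_l']$, and $X_i>l\Gamma$ after $v_l$. In particular $v'_l\le v_{l+1}$, so the intervals $[v_l+1,v_l']$ are disjoint.

Split $[v_l+1,v_l']$ into at most $2h$ dyadic intervals. On one of them, $X_i$ increases by at least $(\Gamma-1)/(2h)\ge2x_0$. That interval is good up to $n_i$. Select one such interval for each $l$ and each honest agent, and let $\mathcal G$ be the resulting collection. Then

$$\sum_{i\in H}[X_i(n_i)]_+\le\Gamma\,(N+|\mathcal G|). \tag{10}$$

**Good intervals are reported.** Fix a dyadic block $\mathcal B$ of $2^j$ rounds that ends in round $e\le T$. Consider the dyadic intervals of honest agents whose first step takes place in $\mathcal B$, and which are good up to the last step that their agent has taken by round $e$. Let $\mu(\mathcal B)$ be the sum of $mW_t(k)$ over these intervals, where $t$ is the round of the first step. We claim that w.h.p.

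$$
\text{after round }e,\text{ row }j\text{ of the honest tables contains }k\text{ at least }\mu(\mathcal B)/2-L\text{ times in total.} \tag{11}
$$

Call a record *sealed* if it has type $\mathsf{post}_j$ and is created by an honest agent during $\mathcal B$. By Poisson splitting, the number of records with a given arm $k'$ and a given type that are created for an interval in round $t$ is $\mathrm{Poisson}(mW_t(k'))$. Given the past, these numbers are independent.

First generate a *shadow run* in which sealed records are never created. Then construct the real run from it, up to the posting at the end of round $e$:

- Add independent Poisson numbers of sealed records, with means computed from the shadow tables.
- When a shadow agent learns or probes, its real counterpart does the same.
- When a shadow agent idles, which has some conditional probability $p_{\rm idle}\ge1/4$, its real counterpart probes each sealed record $\omega$ with probability $p_\omega/p_{\rm idle}$, and otherwise idles.

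This produces the correct law until an honest agent halts in the real run. If that happens, continue the real run independently of the shadow run.

Until then, sealed records affect neither the weights, nor the other records, nor the tables. Dishonest agents see the same tables in both runs, so we may couple them to act identically. The two runs therefore have the same $q_u$, the same $W_t$, and the same good intervals.

Conditionally on the whole shadow run, the number of sealed records with arm $k$ drawn for its good intervals is Poisson. Its mean is the shadow value of $\mu(\mathcal B)$. By (4), it exceeds half of this mean minus $L$, except with probability $e^{-L}$. On the events of Lemmas 2 and 3 for the real run, the two runs agree, and all these records survive and are posted. A union bound over arms and blocks proves (11).

**Exponential growth.** Let $g_t\le N$ be the number of intervals in $\mathcal G$ whose first step takes place in round $t$. Put

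$$\nu_t=mW_t(k),\qquad \Psi_t=\sum_{t'\le t}g_{t'}\nu_{t'}.$$

The binary expansion of $t-1$ splits $[1,t-1]$ into at most $h$ dyadic blocks of distinct lengths. Each is the most recently completed block of its length, so its reports are still in the honest tables in round $t$. Every interval of $\mathcal G$ that starts in such a block $\mathcal B$ is counted in $\mu(\mathcal B)$. By (11),

$$c_t(k)\ge\Psi_{t-1}/2-hL.$$

Let $Z=2L^5(N+K/m)$. From (2),

$$
\nu_t=\frac m{2K}+\frac{c_t(k)}{2NhL^4}\ge\frac{L^2+c_t(k)}{Z}\ge\frac{1+\Psi_{t-1}}{2Z}.
$$

Since $g_t\le Z$, this gives

$$1+\Psi_t\ge(1+\Psi_{t-1})\Big(1+\frac{g_t}{2Z}\Big)\ge(1+\Psi_{t-1})\,e^{g_t/(4Z)}.$$

On the other hand, $\Psi_T\le m|\mathcal G|\le KT$. Therefore $|\mathcal G|\le4Z\ln(1+KT)\le ZL$. Substituting into (10) and using $\Gamma\le Lx_0/20$, we obtain

$$\sum_{i\in H}[X_i(n_i)]_+\le2\Gamma ZL\le\frac{L^{16}(N+K/m)}{5\lambda}.\qquad∎$$

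### B.4 Omitted proof details for Theorem 1

A record consists of an arm, a type, a stage, an age, a deadline, a score, and possibly a weight. The score is a multiple of $1/T$ whose magnitude is polynomial in $T$ and $L$. The weight is an integer no larger than $2^{4L}$. So a record takes $O(L)$ bits. An agent keeps at most $P$ records and $hP$ public cells, for a total of $O(mL^6)$ bits.

For $C$ large enough, Lemmas 2–4 hold together with probability at least $1-\delta$. Lemma 2(c) and Lemma 4 then give

$$\sum_{i\in H}[\mathrm{Reg}(i,k)-3\lambda n_i]_+\le\frac{NL}\lambda+\frac{L^{16}(N+K/m)}{5\lambda}\le\frac{L^{16}(N+K/m)}\lambda .$$

For $m=1$ this is (3).

Let $N'=N+K/m$. Since $\sum_in_i\le T$, we get $\mathrm{Reg}_T\le3\lambda T+L^{16}N'/\lambda$. If $L^{-8}\sqrt{T/N'}\ge1$, the stated choice of $\lambda$ makes this at most $5L^8\sqrt{N'T}$. Otherwise, $\mathrm{Reg}_T\le T\le L^8\sqrt{N'T}$. ∎

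## Appendix C. Omitted Proof Details for Prediction with Expert Advice

We verify Lemma 2 for the full-information update and arbitrary $m$. Part (a) holds because the scores are exact up to a total rounding error of $1$. Part (c) is the Azuma–Hoeffding bound, as there is no probing.

For part (b), note that $\sum_\omega w_\omega r_u(k_\omega)=0$ over the hired records. The total weight thus grows only through rounding and hiring, and never exceeds $TP\le e^L$. In particular, each weight takes $O(L)$ bits. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, a hired record held throughout $J$ satisfies $\gamma R_k(J)-\gamma^2|J|\le L$. For $|J|\le2D_s$, this gives

$$R_k(J)\le x_0/L+2x_s/L^6\le x_s/12.$$

The proofs in Appendices B.2–B.4 were written for general $m$ and apply unchanged, except that the coupling in B.3 needs no rule for probes. This proves the first claim of Theorem 5.

For the second claim, take $m=\min\{K,\lfloor S/(C'NL^6)\rfloor\}$, where $C'$ is the constant in the memory bound. Then $K/m\le1+2C'L^6NK/S$. ∎

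## Appendix D. Omitted Details in Section 5

In parts (a) and (b), all agents are scheduled in each of the first $n=\lfloor T/N\rfloor$ rounds, so $Nn\ge T/2$. We draw the losses from a distribution that does not depend on the learner, and may therefore fix the learner's random string. Information is measured in nats.

**Part (a).** Give each agent an independent uniform preference $\theta_i\in\{1,2\}$. Its loss is $0$ on arm $\theta_i$ and $1$ on every other arm. The actions in a round are a function of at most $S$ stored bits. Since the $\theta_i$ are independent,

$$\sum_iI(\theta_i;A_t(i))\le S\ln2 .$$

By Pinsker's and Jensen's inequalities,

$$\frac1N\sum_i\Pr(A_t(i)=\theta_i)\le\frac12+\sqrt{\frac{S\ln2}{2N}}\le\frac34 .$$

The expected total loss is thus at least $Nn/4\ge T/8$. The total loss equals $\sum_i\mathrm{Reg}(i,\theta_i)$, which is at most $2\,\mathrm{Reg}_T$.

**Part (b).** All agents share one loss vector $\ell_t\in\{0,1\}^K$ in each round. Let

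$$b=\min\{S,K\},\qquad\Delta=\tfrac18\min\big\{1,\sqrt{K/(bn)}\big\}.$$

Under $\mathbb P_0$, all losses are independent fair bits. The law $\mathbb P_k$ is the same except that arm $k$ has mean $1/2-\Delta$. Let $\sigma_t$ be the memory state after round $t$, and let

$$a_{t,k}=\mathbb E_0[1-2\ell_t(k)\mid\sigma_1,\dots,\sigma_t].$$

Given the earlier states, the likelihood ratio of $\sigma_t$ under $\mathbb P_k$ relative to $\mathbb P_0$ is $1+2\Delta a_{t,k}$. We have $\mathbb E_0a_{t,k}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. For the laws of the state sequence, the chain rule and Pinsker's inequality give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le4\Delta^2\sum_t\mathbb E_0a_{t,k}^2\le8\Delta^2\sum_tI\big(\ell_t(k);\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}\big),$$

where information is computed under $\mathbb P_0$. The coordinates of $\ell_t$ are independent, so for each $t$ the information terms sum over $k$ to at most $b$. The divergence averaged over $k$ is therefore at most $8\Delta^2bn/K\le1/8$.

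By Pinsker's inequality again, the expected fraction of plays of arm $k$ under $\mathbb P_k$, averaged over $k$, is at most $1/K+1/4\le3/4$. For uniform $k$, the expected regret of the coalition $[N]$ is thus at least $\Delta Nn/4$. The claim follows from $Nn\ge T/2$ and $K/b\ge(1+K/S)/2$.

**Part (c).** Part (b) gives $\Omega(\min\{T,\sqrt{NT}\})$ for every $S$, and it also applies under bandit feedback. Auer et al. (2002, Theorem 5.1) show that every single-agent bandit algorithm has expected regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on some oblivious instance. This applies here by scheduling the same agent in every round. The larger of the two bounds gives the claim. ∎
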